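# Surrogate Based Dequantization of Online Quantum Q-Learning: A Sharp Threshold for the Clipped Bellman Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized Fitted Q-Iteration was recently shown to dequantize quantum Q-learning, given uniform state-action samples, a bounded transition density, decaying kernel weights, and control of the clipped Bellman backups $T\Pi F$. Clipping enters that analysis only to keep values in range. We ask how fast the kernel norm of $T\Pi F$ may grow with the norm of $F$, if this is the only assumption and the learner must explore by itself. Suppose that $\|T\Pi F\|\le G+\gamma c\|F\|$, where $\gamma$ is the discount factor. Without clipping, the slope $c$ cannot be below one. With clipping it can, and we show that $c=1$ is the exact threshold for efficient learning. For $c<1$ and $A$ actions, a classical algorithm based on kernel ridge regression finds a near-optimal policy in polynomial time of degree $O(1+\log A/\log(1/c))$. This holds for every bounded kernel, with no condition on its spectrum or on coverage. Degree $\log A/\log(1/c)$ is necessary, and at $c=1$ the sample complexity is exponential in the horizon.

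## 1 Introduction

A parameterized quantum circuit (PQC) with a fixed data encoding is a linear model over trigonometric features. Surrogate-based dequantization exploits this by replacing circuit training with a classical kernel method over the same features [2, 3, 4].

Rodriguez-Grasa, Jerbi, Sanz and Sweke [1] brought this approach to reinforcement learning. They analyze Fitted Q-Iteration (FQI) with kernel ridge regression, clipping each predictor $F$ to the range of possible values before applying the Bellman operator $T$. Their central hypothesis is that the backups $T\Pi F$ lie in the reproducing kernel Hilbert space (RKHS), with small norm along the run. Their other hypotheses include uniform state-action samples, a bounded transition density and polynomially decaying kernel weights. The first two of these remove the need to explore, whereas a quantum Q-learning agent ordinarily gathers its own data.

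Existing results on exploration need further structure of one of three kinds.

- *A small effective dimension.* Optimistic kernel methods pay for the information gain or eigenvalue decay of the kernel [5, 6, 7], and recent minimax results concern Sobolev kernels [8]. Efficient algorithms under linear Bellman completeness pay for the number of features [9, 10]. A PQC kernel has exponentially many features, and its information gain can stay linear for exponentially many samples.
- *A norm bound on the whole transition law.* Golowich, Moitra and Rohatgi [11] treat $\ell_1$-bounded linear Markov decision processes (MDPs). Their sample complexity is polylogarithmic, and their running time polynomial, in the number of features.
- *Coverability.* This is the existence of one distribution that dominates those of all policies. Together with Bellman completeness it gives sample efficiency [12].

We show that clipping can take the place of all three. The growth bound $\|TF\|\le C(1+\|F\|)$ is a standard form of Bellman completeness [13, Section 4.1]. Its slope is always at least $\gamma$, because $T$ sends the constant $b$ to $r+\gamma b$. The clipped operator of [1] has no such obstruction. We prove that any slope strictly below $\gamma$ permits efficient exploration, and we determine how the degree of the polynomial depends on the slope, up to a constant factor. The resulting class contains environments with none of the three properties above (Example B.1).

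Several ingredients come from earlier work. Comparing against truncated occupancy measures follows [11, 14], and appending a block of random actions is familiar from partially observed problems [15]. Lemma A.5 is a Nikishin–Maurey factorization argument [16], and Lemma A.4 is a determinant argument of the kind used for greedy reduced bases [17]. Our hypothesis is a nonlinear relative of the Doeblin–Fortet inequality for Markov operators [18].

Section 2 fixes notation, Section 3 gives the algorithm, and Section 4 states the question precisely. Section 5 contains the upper and lower bounds, and Section 6 their consequences for dequantization. Full proofs are in the appendices.

## 2 Reinforcement Learning and PQC Kernel Preliminaries

Consider a discounted MDP with state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, transition kernel $P$, mean reward $r$ and discount $\gamma\in(0,1)$. Write $\mathcal Z=\mathcal S\times\mathcal A$. Rewards are scaled to have absolute value at most $1-\gamma$, so values lie in $[-1,1]$. The Bellman operator is $TQ=r+\gamma P\max_aQ$. Its fixed point is $Q^*$, and $\Pi$ denotes pointwise clipping to $[-1,1]$.

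We work in the **online setting**. The learner can start an episode from an unknown distribution $\rho$, and can act in the current state. It seeks a policy whose value $J(\pi)=\mathbb E_{s\sim\rho}V^\pi(s)$ is within $\epsilon$ of the optimum $J^*$. Policies are Markov and may depend on time. The law of $(s_t,a_t)$ under $\pi$ is $d_t^\pi$. For a measure $d$ we write $d(f)$ for the integral of $f$, and $\|f\|_d=d(f^2)^{1/2}$.

Let $K$ be a measurable kernel on $\mathcal Z$ with $K(z,z)\le1$, whose RKHS $\mathcal H$ is separable and contains the constants. The unadorned norm $\|\cdot\|$ is that of $\mathcal H$, and $\phi(z)=K(z,\cdot)$. In particular $|F(z)|\le\|F\|$. Set
$$\phi(d)=\int\phi\,\mathrm dd,\qquad \Sigma_d=\int\phi\otimes\phi\,\mathrm dd .$$
Running time counts arithmetic operations and kernel evaluations.

The case of interest is the PQC-inspired kernel
$$K_{(\mathcal D,w)}(z,z')=\frac1{\|w\|_2^2}\sum_i w_i^2\cos\langle\omega_i,z-z'\rangle ,$$
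where the data encoding $\mathcal D$ determines the frequencies $\omega_i$ and the weights $w_i$ are nonzero. Its RKHS contains every PQC model with that encoding [1]. It can be evaluated in polynomial time when $w$ is induced by a symmetric matrix product state of polynomial bond dimension [4].

Finally, let $U$ be the Markov kernel on $\mathcal Z$ that takes one environment step and then draws a uniform action. Define
$$[x]=\min\{1,\max\{0,x\}\},\qquad V_F(s)=\max_a\,[F(s,a)],\qquad \mathcal RF=PV_F .$$
Thus $\mathcal R^tF(z)$ is the largest expectation of $[F]$ that any policy can attain $t$ steps after $z$.

## 3 A Dequantization Algorithm for Online Q-learning

### 3.1 The Idea

The classical learner first builds a sampling distribution $\beta$ out of policies it has discovered. It then runs the FQI algorithm of [1] with $\beta$ in place of the uniform distribution. New policies are also found by FQI, started from an artificial terminal reward.

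### 3.2 Some Problems

**Choosing the artificial reward.** The usual choice is the posterior variance of kernel ridge regression. Without spectral decay, the variance may remain large almost everywhere after polynomially many samples. We use instead the posterior *covariance* with a sampled point $x$, which we call a landmark. A policy earns this reward only by placing mass along one specific unexplored direction.

**Planning accurately enough.** A gap of size $\varepsilon$ in the coverage produces a covariance signal of size only $\varepsilon^2$. Coverage to accuracy $\varepsilon$ at earlier times does not by itself let us plan for so weak a signal. We therefore append up to $k$ random actions to each discovered policy. A slope $c<1$ converts these actions into a gain of $c^k$ in accuracy, at a cost of $A^{O(k)}$ in samples.

### 3.3 The Dequantization Algorithm

For a label $y=y(r,s')$, let $\mathrm{KRR}_\beta(y)$ draw $m$ fresh transitions from pairs $z_i\sim\beta$ and return
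$$\arg\min_{F\in\mathcal H}\ \frac1m\sum_{i=1}^m\bigl(y_i-F(z_i)\bigr)^2+\mu\|F\|^2 .$$
The parameters $k,\ell,m,H,L,\eta,\lambda,\mu$ are specified in Appendix A.1.

**Algorithm 1 (FQI with covariance exploration).**

1. Let $\sigma_0=\rho\otimes\mathrm{Unif}(\mathcal A)$.
2. For rounds $n=1,\dots,L$:
   - **(a)** Set $\nu=\frac1n\sum_{i<n}\sigma_i$ and $\beta=\frac1{k+1}\sum_{j=0}^k\nu U^j$.
   - **(b)** Draw $m$ points from $\nu$, with Gram matrix $K_m$ and kernel vector $\mathbf K_m(\cdot)$. Define
     $$u_x(z)=K(x,z)-\mathbf K_m(x)^\top\bigl(K_m+\tfrac{m\lambda}{n}I\bigr)^{-1}\mathbf K_m(z).$$
   - **(c)** Draw $m$ landmarks $x\sim\beta$. For each, set $F_0=u_x$ and $F_t=\mathrm{KRR}_\beta(V_{F_{t-1}}(s'))$ for $1\le t<H$. Estimate each $\rho(V_{F_t})$, $0\le t<H$, from $m$ fresh initial states.
   - **(d)** If every estimate is below $3\eta/4$, exit the loop. Otherwise choose $(x,t)$ with estimate at least $3\eta/4$. Take the policy that is greedy for $F_{t-j}$ at time $j$, and let $\sigma_n$ be the average of its state-action laws at times $0,\dots,t$.
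3. With the last $\beta$, set $\hat Q_0=0$ and, for $j=1,\dots,\ell$,
   $$\hat Q_j=\Pi\,\mathrm{KRR}_\beta\bigl(r+\gamma\max_a\hat Q_{j-1}(s',a)\bigr).$$
4. Output the greedy policy $\hat\pi$ of $\hat Q_\ell$.

Each sample requires one episode of at most $H+k+1$ steps.

## 4 The Dequantization Question

A classical algorithm is a *relative-to-best* dequantization if it comes within $\epsilon$ of the best solution in the quantum model class [1]. An efficient algorithm that achieves $J(\hat\pi)\ge J^*-\epsilon$ has this property for every circuit at once. We are therefore led to a classical question.

**Question 4.1 (Admissible growth of clipped backups).** *How quickly may $\|T\Pi F\|$ grow with $\|F\|$, if this bound alone is to guarantee time and sample efficient online learning?*

## 5 Complexity Bounds for FQI with Covariance Exploration

### 5.1 Assumption

**Assumption 5.1 (Alignment with slope $c$).** We have $\|1\|\le G$, and for every $F\in\mathcal H$ there is $g\in\mathcal H$ with
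$$\|T\Pi F-g\|_\infty\le\xi,\qquad \|g\|\le G+\gamma c\,\|F\| .$$
The learner knows $G$ and $c$.

**Justification:** The algorithm of [1] may be initialized at any $F_0\in\mathcal H$. Asking that its alignment bound hold for every initialization gives the case $c=\xi=0$. That case also contains the kernel MDPs, in which $r$ and all $PV$ with $\|V\|_\infty\le1$ have bounded norm. A positive slope admits much more, since $\sup_F\|T\Pi F\|$ may then be exponentially large. For instance, with two actions, 70% of the steps may follow arbitrary permutations of a hypercube (Example B.2).

The condition on $\|1\|$ costs little. If $\xi=0$ and $c<1$, the identity $\gamma\cdot1=T1-T0$ already gives $\|1\|\le2G/(\gamma(1-c))$.

**Role:** After logarithmically many backups, every function of polynomial norm has been carried into one fixed ball. We use this both to limit the number of rounds and to prevent errors from compounding over the horizon.

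### 5.2 Complexity Bounds

For $c\in[0,1)$ and $\epsilon,\delta\in(0,1)$, put
$$N=\frac{2G}{\gamma(1-\gamma)(1-c)\,\epsilon},\qquad \mathcal N=A\,N^{\,1+\frac{\log A}{\log(1/c)}},$$
where the exponent is read as $1$ if $c=0$.

**Theorem 5.2 (Every slope below one suffices).** *There is an absolute constant $C_0$ with the following property. Suppose Assumption 5.1 holds with $c<1$ and $\xi\le\mathcal N^{-C_0}$. Then Algorithm 1 uses at most $(\mathcal N\log(2/\delta))^{C_0}$ environment steps and time, and with probability at least $1-\delta$ its output satisfies $J(\hat\pi)\ge J^*-\epsilon$.*

**Theorem 5.3 (The threshold and the exponent are sharp).** *Let $A\ge2$ and $h\ge2$ be integers, and let $c\in(0,1]$. There is a family of MDPs on $O(h\log(A/c))$ state bits, with $A$ actions and $\gamma=1-1/h$, and a PQC-inspired kernel computable in linear time, such that:*

1. *Assumption 5.1 holds with slope $c$, $\xi=0$ and $G=4c^{-h}$.*
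2. *Any learner that finds a $1/(6h)$-optimal policy with probability $2/3$ on every member needs at least $\frac23A^h-1$ transitions. This holds even if it may classically query arbitrary state-action pairs.*

For fixed $A$ and $c<1$, these instances have $N=c^{-h(1+o(1))}$ as $h\to\infty$. The lower bound is then
$$N^{(1-o(1))\log A/\log(1/c)} ,$$
which matches the slope-dependent exponent of Theorem 5.2 up to the factor $C_0$. At $c=1$ we have $G=4$, and the lower bound is exponential in the horizon.

**Proof sketch.** Theorem 5.2 is proved in four steps.

*Step 1: Few directions can be reached (Appendix A.3).* We apply $\mathcal R^k$ to a sparse random combination of orthonormal functions. Bessel's inequality then shows that all policies have mean features close to one subspace of bounded dimension.

*Step 2: The loop ends (Appendix A.3).* A selected policy either collects its covariance reward or reaches a region where a regression was wrong. Either outcome exhibits a new direction, and Step 1 limits how often this can happen.

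*Step 3: The last round covers every policy (Appendices A.4 and A.5).* We follow an arbitrary policy forward in time and discard a little mass at each step. If the remainder could not be covered by $\beta$, some landmark would reveal this. The discarded masses add over time and are never amplified.

*Step 4: Error propagation (Appendix A.6).* The usual FQI argument now applies to $\beta$.

Theorem 5.3 uses a tree whose nodes are blocks of states, with block sizes growing by a factor of about $c^{-2}$ per level (Appendix B).

## 6 Conditions for Dequantization of Quantum Q-learning (without Uniform Sampling)

Combining Theorem 5.2 with the kernel evaluation result of [4] gives the following.

**Corollary 6.1.** *Let $w$ be induced by a symmetric matrix product state of polynomial bond dimension. Suppose $K_{(\mathcal D,w)}$ satisfies Assumption 5.1 with $\xi=0$ and $c\le A^{-\Omega(1)}$, and that $A$, $G$ and $1/(\gamma(1-\gamma))$ are polynomial in the problem size. Then Algorithm 1 is a polynomial-time relative-to-best dequantization of online quantum Q-learning.*

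The bounded transition density, weight decay and frequency bounds of [1] are not needed. Uniform samples are replaced by ordinary episodes. If $\rho$ is the law of the state that follows a uniform state-action pair, the loss used in [1] equals $\gamma(J^*-J(\hat\pi))$ and is at most $\epsilon$.

**Remark 6.2 (When the degree is bounded).** Consider any family of pairs $(A,c)$ with $c<1$. By Theorems 5.2 and 5.3, a single polynomial in $A$ and $N$ bounds the complexity over that family if and only if $\log A/\log(1/c)$ is bounded on it.

**Remark 6.3 (Sublinear growth).** Suppose $\|1\|\le G_0$ and $\|T\Pi F\|\le G_0\max\{1,\|F\|\}^{\vartheta}$ for a fixed $\vartheta\in[0,1)$. Then Assumption 5.1 holds with $c=1/A$ and $G=(G_0A/\gamma)^{1/(1-\vartheta)}$. Every sublinear power therefore gives time polynomial in all parameters, including $A$.

**Remark 6.4 (Limitations).** The constant $C_0$ is large and has not been optimized. Assumption 5.1 bounds the backups of all $F$, whereas [1] bounds only those met during a run. Some such strengthening is needed: in Theorem 5.3 with $c=1$, all exact iterates $T^j0$ have norm at most $\sqrt2$. Finally, Theorem 5.3 also binds quantum learners that interact classically, so it does not establish a quantum advantage.

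## Appendix A: Proof of Theorem 5.2

### A.1 Parameters

Define, in this order,
$$B=\frac{4G}{\gamma(1-c)},\qquad \ell=\Bigl\lceil\frac1{1-\gamma}\log\frac8{\epsilon(1-\gamma)}\Bigr\rceil,\qquad H=2\ell,\qquad \epsilon_0=\frac{\epsilon(1-\gamma)^2}8,$$
$$\alpha=\frac{\epsilon_0}{30H},\qquad \eta=\frac{\alpha^2}{36B^2},\qquad \tau=\frac{\eta}{16BH^2},\qquad \lambda=4\tau^2 .$$
Let $k$ be the least positive integer with $c^k\le\alpha\tau$, and set
$$D=\frac{513A^kB^2}{\tau^4},\qquad L=\lceil2D\log(1/\lambda)\rceil+1,\qquad \kappa=\frac{\tau}{\sqrt{(k+1)LA^k}},\qquad \mu=\alpha\kappa^2\tau^2 .$$
Finally choose $m=O\bigl(\mu^{-2}\log(LH/\mu\delta)\bigr)$ such that $m\mu^2\ge16$ and $6LmH\,e^{-m\mu^2/32}\le\delta$.

Since $G\ge\|1\|\ge1$, we have $B\ge4$. We also use $\alpha\le1/30$ and $(k+1)L\mu\le\tau^4$ without comment.

We have $1/(\alpha\tau)=N^{O(1)}$ and $k\le A^k\le A(\alpha\tau)^{-\log A/\log(1/c)}$. Hence $H$, $k$, $L$ and $1/\mu$ are all $\mathcal N^{O(1)}$, which gives the stated cost. For $C_0$ large enough we also have $\xi\le\gamma\mu$.

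### A.2 Starting observations

Since $\max_a\Pi(2F-1)=2V_F-1$, we have
$$\mathcal RF=\frac12+\frac{T\Pi(2F-1)-T0}{2\gamma}.$$
By Assumption 5.1, each of $\mathcal RF$ and $T\Pi F$ is therefore uniformly within $\mu$ of some $g\in\mathcal H$ with
$$\|g\|\le 2G/\gamma+c\|F\|. \tag{1}$$
The map $\mathcal R$ is nonexpansive in the supremum norm. Iterating (1) gives, for each $F\in\mathcal H$, a function $g^F\in\mathcal H$ with
$$\|\mathcal R^kF-g^F\|_\infty\le k\mu,\qquad \|g^F\|\le B/2+\alpha\tau\|F\| . \tag{2}$$
Jensen's inequality gives $|\mathcal RF-\mathcal RF'|^2\le A\,U([F]-[F'])^2$ pointwise. As $[\mathcal RF]=\mathcal RF$, induction yields
$$|\mathcal R^kF-\mathcal R^kF'|^2\le A^k\,U^k\bigl([F]-[F']\bigr)^2 . \tag{3}$$
Note also that $\mathcal R0=0$.

**Concentration.** Consider the average of $m$ independent, identically distributed Hilbert space vectors of norm at most $2$. Its expected distance from the mean is at most $2/\sqrt m\le\mu/2$. By McDiarmid's inequality, the distance exceeds $\mu$ with probability at most $e^{-m\mu^2/32}$.

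We apply this, conditionally on the past, to:

- each empirical covariance, in Hilbert–Schmidt norm;
- each estimate in step (c);
- the vector $\frac1m\sum_i(y_i-\mathbb E[y_i\mid z_i])\phi(z_i)$ of each regression.

Appendix A.5 adds one event per round with the same failure bound. There are at most $6LmH$ events in all, so they hold together with probability at least $1-\delta$. We assume from now on that they do.

**Lemma A.1 (Regression).** *Let $\hat F$ be the output of any regression in Algorithm 1, and let $f=\mathbb E[y\mid z]$ be its target. Then $\|\hat F\|\le B$, and there is $\Delta\in\mathcal H$ with*
$$|\hat F-f|\le|\Delta|+\mu,\qquad \|\Delta\|\le B,\qquad \beta(\Delta^2)\le\mu B^2 .$$

*Proof.* The target is $\mathcal RF$ or $T\Pi F$, where $F$ is $0$, some $u_x$, or the previous output. We have $\|u_x\|\le1$ by (4) below, so inductively $\|F\|\le B$. The function $g$ of (1) then satisfies $\|g\|+2\le4G/\gamma+cB=B$.

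Let $\hat\Sigma$ be the empirical covariance and $e=\frac1m\sum_i(y_i-g(z_i))\phi(z_i)$, so that $\|e\|\le2\mu$. Then
$$\hat F=(\hat\Sigma+\mu)^{-1}(\hat\Sigma g+e),\qquad \Delta:=\hat F-g=(\hat\Sigma+\mu)^{-1}(e-\mu g).$$
Both have norm at most $\|g\|+2$. Since $\Sigma_\beta\preceq\hat\Sigma+\mu$, we get $\beta(\Delta^2)\le\|e-\mu g\|^2/\mu\le\mu B^2$. ∎

Clipping $\hat F$ to an interval that contains the values of $f$ preserves the pointwise bound.

In round $n$, let $C=\sum_{i<n}\Sigma_{\sigma_i}$, and let $\hat C$ be $n$ times the empirical covariance from step (b). Put $M=\lambda(\hat C+\lambda)^{-1}$, so that $0\preceq M\preceq I$. The Woodbury identity, concentration and the bound $M\hat CM\preceq\lambda I$ give
$$u_x=M\phi(x),\qquad \|\hat C-C\|_{\rm op}\le L\mu\le\lambda,\qquad \langle u_x,Cu_x\rangle\le2\lambda . \tag{4}$$

### A.3 Bounding the number of rounds

**Lemma A.2 (Few reachable directions).** *There is a subspace $W\subseteq\mathcal H$ of dimension at most $D$ such that $d_t^\pi(|u|)\le2\tau$ for all $\pi$, all $t$ and all unit vectors $u\perp W$.*

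*Proof.* Call a unit vector $u$ *early* if $A^{t+1}\sigma_0U^t(u^2)>\tau^2$ for some $t<k$. Call it *late* if $\mathcal R^ku(z)>\tau$ for some $z$. Any orthonormal family satisfies $\sum_ju_j(z)^2\le1$ for all $z$. It therefore has at most $\sum_{t<k}A^{t+1}/\tau^2\le2A^k/\tau^2$ early members.

Now let $u_1,\dots,u_n$ be orthonormal and late, with witnesses $z_1,\dots,z_n$. Put $p=\tau^2/(64A^k)$. Let $X_1,\dots,X_n$ be independent, equal to each of $\pm1$ with probability $p/2$ and to $0$ otherwise. For $F=\sum_jX_ju_j$ we have $\mathbb E\|F\|^2=np$ and $\mathbb EF(z)^2\le p$. The same pointwise bound holds for $F-u_j$ given $X_j=1$. By (3), at every point,
$$\mathbb E\,\mathcal R^kF\le\tau/8,\qquad \mathbb E[\mathcal R^kF\mid X_j=1]\ge\mathcal R^ku_j-\tau/8 .$$
Define $b_j=\mathbb E[g^F\mid X_j=1]-\mathbb E\,g^F\in\mathcal H$. By (2) and $k\mu\le\tau/8$, we have $\|b_j\|\ge b_j(z_j)\ge\tau/2$.

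The centered and normalized indicators of the events $\{X_j=1\}$ are orthonormal random variables. Bessel's inequality and (2) give
$$\frac{np\tau^2}8\le\frac p2\sum_j\|b_j\|^2\le\mathbb E\|g^F\|^2\le\frac{B^2}2+2\alpha^2\tau^2np\le\frac{B^2}2+\frac{np\tau^2}{16}.$$
Hence $n\le8B^2/(p\tau^2)=512A^kB^2/\tau^4$.

Let $W$ be the span of a maximal orthonormal family of vectors that are early or late. Then $\dim W\le D$. If $u\perp W$ is a unit vector, neither $u$ nor $-u$ is early or late. For $t<k$, the bound $d_t^\pi\le A^{t+1}\sigma_0U^t$ gives $d_t^\pi(u^2)\le\tau^2$. For $t\ge k$, we have $d_t^\pi([\pm u])\le d_{t-k}^\pi(\mathcal R^k(\pm u))\le\tau$, and $|u|=[u]+[-u]$. ∎

**Lemma A.3 (Progress).** *If round $n$ defines $\sigma_n$, there is $v_n\in\mathcal H$ with*
$$\|v_n\|\le1,\qquad \sigma_n(|v_n|)\ge8\tau,\qquad \sum_{i<n}\sigma_i(v_n^2)\le\lambda .$$

*Proof.* Let $\hat d_0,\dots,\hat d_t$ be the laws averaged in step (d). Let $\Delta_i$ be the function that Lemma A.1 assigns to $F_i$, and put $\Delta_0=u_x$. The test gives $\hat d_0([F_t])=\rho(V_{F_t})\ge5\eta/8$. Since the policy is greedy, for $j<t$ we have
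$$\hat d_j([F_{t-j}])\le\hat d_j(\mathcal RF_{t-j-1})+\hat d_j(|\Delta_{t-j}|)+\mu=\hat d_{j+1}([F_{t-j-1}])+\hat d_j(|\Delta_{t-j}|)+\mu .$$
Summing gives $\sum_{j=0}^t\hat d_j(|\Delta_{t-j}|)\ge\eta/2$. So some $i$ has $\sigma_n(|\Delta_i|)\ge\eta/(2H^2)=8\tau B$. Take $v_n=\Delta_i/B$.

If $i=0$, the last claim follows from (4). If $i\ge1$, it follows from $\nu\le(k+1)\beta$, which gives $n\nu(v_n^2)\le L(k+1)\mu\le\lambda$. ∎

**Lemma A.4 (Termination).** *The loop exits in some round $n\le L$.*

*Proof.* Suppose $\sigma_1,\dots,\sigma_n$ have been defined. Put $a_j=\int\operatorname{sign}(v_j)\,\phi\,\mathrm d\sigma_j$, and let $\Gamma$ be the Gram matrix of $a_1,\dots,a_n$. Lemmas A.2 and A.3 give
$$\|a_j\|\le1,\qquad \operatorname{dist}(a_j,W)^2\le\lambda,\qquad \langle v_j,a_j\rangle\ge8\tau,\qquad \sum_{i<j}\langle v_j,a_i\rangle^2\le\lambda .$$

In $\mathcal H\oplus\mathbb R^n$, the vectors $\tilde a_j=(a_j,\sqrt\lambda\,e_j)$ have Gram matrix $\Gamma+\lambda I$. The vector
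$$\Bigl(v_j,\ -\lambda^{-1/2}\sum_{i<j}\langle v_j,a_i\rangle e_i\Bigr)$$
has squared norm at most $2$. It is orthogonal to $\tilde a_1,\dots,\tilde a_{j-1}$, and its inner product with $\tilde a_j$ is at least $8\tau$. So $\tilde a_j$ has squared distance at least $32\tau^2=8\lambda$ from the span of its predecessors. It follows that $\det(I+\Gamma/\lambda)\ge8^n$.

Projecting onto $W$ and $W^\perp$ splits $\Gamma$ into two positive semidefinite parts. The first has rank at most $D$ and trace at most $n$. The second has trace at most $n\lambda$. The inequality $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$ for $X,Y\succeq0$ now gives
$$n\log8\le D\log\Bigl(1+\frac n{\lambda D}\Bigr)+n .$$
With $y=n/D$ this implies $y\le\log(1+y/\lambda)$, and so $e^{y/2}\le(e^y-1)/y\le1/\lambda$. Thus $n\le2D\log(1/\lambda)<L$. ∎

### A.4 Pruning occupancy measures

Fix a round after step (b), so that $\beta$ and $M$ are fixed. Define
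$$\|F\|_*^2=\tau^2\bigl(\|F\|^2+\beta(F^2)/\mu\bigr).$$
Each $\Delta$ from Lemma A.1 satisfies
$$\|\Delta\|_*+\mu\le2\tau B. \tag{5}$$
We call a measure $d$ on $\mathcal Z$ of mass at most one

- **tame** if $d([F])\le\alpha$ whenever $\|F\|\le1/(\alpha\tau)$ and $\|[F]\|_\beta\le\kappa$;
- **covered** if $d(F^2)\le\|F\|_*^2$ for all $F\in\mathcal H$;
- **quiet** if $\langle\phi(d),M\phi(d)\rangle\le2\eta$;
- **exposed** if $\beta\{x:d([u_x])>\eta\}>\kappa^2$.

A **good pruning** of $d$ is a covered and quiet measure $\bar d\le d$ such that $d-\bar d$ has mass at most $15\alpha$.

Tameness allows a different exceptional set for each $F$. The next lemma removes one small part of $d$ that works for all $F$.

**Lemma A.5 (Factorization).** *If $d$ is tame, there is a covered $d'\le d$ such that $d-d'$ has mass at most $14\alpha$.*

*Proof.* Let $\mathcal Q$ be the convex set of finite sums $q=\sum_if_i^2$ with $f_i\in\mathcal H$ and $\sum_i\|f_i\|_*^2\le1$. Given such a sum, let $F=\sum_i\zeta_if_i$ with independent standard Gaussians $\zeta_i$.

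By Markov's inequality, $\|F\|_*^2\le1/\alpha$ with probability at least $1-\alpha$. On that event $\|F\|\le1/(\alpha\tau)$ and $\|F\|_\beta\le\kappa$. Tameness therefore gives $\mathbb E\,d([F])\le2\alpha$.

On the other hand, $F(z)$ is a centered Gaussian of variance $q(z)$. Wherever $q(z)>1$, it follows that $\mathbb E\,[F(z)]\ge\Pr(F(z)\ge1)\ge1/7$. Hence $d\{q>1\}\le14\alpha$.

Let $\Psi=\{\psi:0\le\psi\le1,\ d(1-\psi)\le14\alpha\}$, a weakly compact convex subset of $L^2(d)$. For each $q\in\mathcal Q$, the indicator $\psi$ of $\{q\le1\}$ lies in $\Psi$ and has $d(\psi q)\le1$. Sion's minimax theorem [19] allows us to exchange minimum and supremum for a separately continuous bilinear function on two convex sets, when the minimizing set is compact. It provides one $\psi\in\Psi$ with $d(\psi q)\le1$ for all $q\in\mathcal Q$. Take $d'=\psi d$. ∎

**Lemma A.6 (Pruning).** *A tame measure that is not exposed has a good pruning.*

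*Proof.* Take $d'$ from Lemma A.5. Among functions $0\le\psi\le1$ with $d'(1-\psi)\le\alpha$, choose one that minimizes $\langle\phi(\psi d'),M\phi(\psi d')\rangle$. A minimizer exists because the objective is convex and continuous, and the feasible set is weakly compact. The measure $\bar d=\psi d'$ is covered and has lost mass at most $15\alpha$. It remains to show that it is quiet.

Let $f=M\phi(\bar d)$. Then $\|f\|\le1$, and $f(x)=\bar d(u_x)\le d([u_x])$ for all $x$. Since $d$ is not exposed, $\beta\{f>\eta\}\le\kappa^2$. The function $F=f/\eta-1$ therefore satisfies
$$\|[F]\|_\beta\le\kappa,\qquad \|F\|\le1/\eta+G\le1/(\alpha\tau).$$
Tameness gives $d\{f\ge2\eta\}\le\alpha$, so the indicator $\psi'$ of $\{f<2\eta\}$ is feasible. First-order optimality of $\psi$ yields
$$\langle\phi(\bar d),M\phi(\bar d)\rangle\le\langle\phi(\psi'd'),M\phi(\bar d)\rangle=d'(\psi'f)\le2\eta .\qquad∎$$

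Fix a policy $\pi$ and put $d_0=d_0^\pi$. Once a good pruning $\bar d_t$ of $d_t$ has been chosen, let $d_{t+1}$ be the image of $\bar d_t$ under one step of the environment and of $\pi$. By induction $d_t\le d_t^\pi$.

**Lemma A.7 (Propagation).** *If good prunings $\bar d_0,\dots,\bar d_{t-1}$ have been chosen, then $d_t$ is tame.*

*Proof.* Let $\|F\|\le1/(\alpha\tau)$ and $\|[F]\|_\beta\le\kappa$. If $t<k$, then $d_t\le A^{t+1}\sigma_0U^t\le(k+1)LA^k\beta$. Cauchy–Schwarz gives $d_t([F])\le\tau\le\alpha$.

If $t\ge k$, take $g=g^F$ from (2), so that $\|g\|\le B$ and
$$d_t([F])\le\bar d_{t-k}(\mathcal R^kF)\le\bar d_{t-k}(g)+k\mu .$$
By (3) with $F'=0$,
$$\sum_{i<n}\sigma_i\bigl((\mathcal R^kF)^2\bigr)\le nA^k\,\nu U^k([F]^2)\le(k+1)LA^k\kappa^2=\tau^2 .$$
Hence $\langle g,Cg\rangle\le(\tau+\sqrt L\,k\mu)^2\le\lambda$. With (4), this gives
$$\langle g,M^{-1}g\rangle=\|g\|^2+\langle g,\hat Cg\rangle/\lambda\le2B^2+1 .$$
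Since $\bar d_{t-k}$ is quiet, Cauchy–Schwarz gives $\bar d_{t-k}(g)^2\le2\eta(2B^2+1)\le\alpha^2/4$. As $k\mu\le\alpha/2$, we obtain $d_t([F])\le\alpha$. ∎

### A.5 The last round covers every policy

Call a round **complete** if every policy admits a sequence of good prunings $\bar d_0,\dots,\bar d_{H-1}$.

**Lemma A.8 (Detection).** *The round in which the loop exits is complete.*

*Proof.* Suppose a round is not complete. For some policy, the construction of good prunings then stops at a time $t<H$. By Lemmas A.6 and A.7, $d_t$ is exposed.

This measure can be fixed before the landmarks are drawn. Except with probability $e^{-m\kappa^2}\le e^{-m\mu^2/32}$, some landmark $x$ satisfies $d_t([u_x])>\eta$. This is the additional event counted in Appendix A.2.

Consider the iterates $F_i$ for this landmark. For $j<t$ the measure $\bar d_j$ is covered, so Lemma A.1 and (5) give
$$d_{j+1}([F_{t-j-1}])\le\bar d_j(\mathcal RF_{t-j-1})\le\bar d_j\bigl([F_{t-j}]+|\Delta_{t-j}|+\mu\bigr)\le d_j([F_{t-j}])+2\tau B .$$
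Chaining these inequalities yields
$$\rho(V_{F_t})\ge d_0([F_t])\ge\eta-2\tau BH\ge7\eta/8 .$$
The corresponding estimate is at least $3\eta/4$, so the loop does not exit in this round. ∎

### A.6 Combining the bounds

By Lemmas A.4 and A.8, step 3 uses the distribution $\beta$ of a complete round. For every $\pi$ and $t<H$, the measure $d_t^\pi$ is thus a covered measure plus a remainder of mass at most $15\alpha H=\epsilon_0/2$.

Write $E_t(f)=\sup_\pi d_t^\pi(|f|)$. The residual $e_j=\hat Q_j-T\hat Q_{j-1}$ is bounded in absolute value by $2$, and also by $|\Delta|+\mu$ with $\Delta$ from Lemma A.1. By (5),
$$E_t(e_j)\le\epsilon_0+2\tau B\le2\epsilon_0\qquad(t<H).$$
The pointwise bound $|Q^*-\hat Q_j|\le|e_j|+\gamma P\max_a|Q^*-\hat Q_{j-1}|$ now gives
$$E_t(Q^*-\hat Q_j)\le2\epsilon_0+\gamma E_{t+1}(Q^*-\hat Q_{j-1}).$$
Since $H=2\ell$ and $|Q^*-\hat Q_0|\le1$, we obtain $E_t(Q^*-\hat Q_\ell)\le2\epsilon_0/(1-\gamma)+\gamma^\ell$ for $t<\ell$.

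Telescoping the Bellman equation gives $J^*-J(\hat\pi)=\sum_t\gamma^td_t^{\hat\pi}(V^*-Q^*)$. At a greedy action, $V^*-Q^*$ is at most $2\max_a|Q^*-\hat Q_\ell|$, and it is always at most $2$. The expectation of that maximum at time $t$ is at most $E_t(Q^*-\hat Q_\ell)$, since the supremum allows any rule for the last action. Hence
$$J^*-J(\hat\pi)\le\frac2{1-\gamma}\Bigl(\frac{2\epsilon_0}{1-\gamma}+\gamma^\ell\Bigr)+\frac{2\gamma^\ell}{1-\gamma}\le\epsilon .$$
This proves Theorem 5.2. ∎

## Appendix B: Proof of Theorem 5.3

**The kernel.** States and actions are bit strings, and each bit $z_j$ is encoded once by the gate $e^{-i\pi z_jX/2}$. The kernel
$$K_\circ(z,z')=\frac12+\frac12\prod_j\frac{1+\cos\pi(z_j-z_j')}2$$
has a positive coefficient at every frequency with entries in $\{0,\pm\pi\}$. It is therefore a PQC-inspired kernel for this encoding. On bit strings it equals $\frac12(1+\mathbf 1_{z=z'})$, so
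$$\|F\|^2=\min_{b\in\mathbb R}\ 2\bigl(b^2+\|F-b\|_2^2\bigr), \tag{6}$$
where $\|\cdot\|_2$ is the unnormalized Euclidean norm. In particular $\|1\|\le\sqrt2$.

**The environments.** Let $n_0=1$ and $n_{j+1}=\lceil n_j/c^2\rceil$, so that $n_j\le(j+1)c^{-2j}$. To each word $x\in\mathcal A^j$ with $j<h$, assign its own block of $n_j$ states. Let $n_*$ be the total number of these *tree states*. The remaining bit strings form the *sink*. With $O(h\log(A/c))$ bits, we can give the sink at least $16An_*^2/c^2$ states.

Episodes start at the root. At a level $j<h-1$, action $a$ in block $x$ leads to a uniform state of block $xa$. Call these state-action pairs *inner*. Every other pair leads to a uniform sink state.

A hidden word $x^*\in\mathcal A^h$ determines the reward. It equals $1/h$ when the last letter of $x^*$ is played in the block of its first $h-1$ letters, and is zero elsewhere. By (6), $\|r\|\le\sqrt{2n_{h-1}}/h\le c^{-h}$.

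**The slope.** Given $F$, let $b$ attain the minimum in (6), and put $v=\max_a\Pi F-\Pi b$. Then $|v|\le2$ and $\|v\|_2\le\|F-b\|_2\le\|F\|/\sqrt2$. If $\bar v$ is the average of $v$ over the sink, then
$$P\max_a\Pi F=(\Pi b+\bar v)+(Pv-\bar v).$$
The first term is a constant in $[-1,1]$, and the second is supported on inner pairs.

On the $n_j$ pairs that lead to a block $xa$, the function $Pv$ equals the average of $v$ over that block. These pairs contribute at most $(n_j/n_{j+1})\|v|_{xa}\|_2^2\le c^2\|v|_{xa}\|_2^2$ to its squared norm. There are at most $An_*$ inner pairs, and $|\bar v|\le\|v\|_2/\sqrt{|\mathrm{sink}|}$. Hence
$$\|Pv-\bar v\|_2\le c\,\|v|_{\rm tree}\|_2+\frac{c}{4\sqrt{n_*}}\|v\|_2 .$$
If $\|v\|_2\le4\sqrt{n_*}$, the right side is at most $c\|v\|_2+1$. Otherwise $\|v|_{\rm tree}\|_2\le2\sqrt{n_*}\le\|v\|_2/2$, and it is at most $c\|v\|_2$. In both cases (6) gives
$$\|T\Pi F\|\le\|r\|+2\sqrt2+\gamma c\|F\|\le4c^{-h}+\gamma c\|F\| . \tag{7}$$

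**The query bound.** We have $J^*=\gamma^{h-1}/h>1/(3h)$. A $1/(6h)$-optimal policy must therefore play the word $x^*$ with probability above $1/2$. A given policy does this for at most one word.

Draw $x^*$ uniformly. Couple a learner making $q$ queries with its run in the environment without reward. The two runs agree unless the latter queries a pair that $x^*$ rewards, and each pair is rewarded by at most one word. The success probability is thus at most $(q+1)/A^h$. This proves Theorem 5.3. ∎

For $c=1$, each iterate $T^j0$ is supported on the $h$ pairs of the hidden path and has values at most $1/h$. This gives the norm bound quoted in Remark 6.4.

**Example B.1 (Separation from earlier conditions).** Fix $c<1$ and remove the reward above. By (7), Assumption 5.1 holds with $G=3$ at every depth $h$. Nevertheless:

- Any Gram matrix of $K_\circ$ on distinct points is at least $I/2$, so the information gain is linear up to $|\mathcal Z|$ samples.
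- The backup of the indicator of the tree is $\gamma$ times the indicator of the inner pairs. Its norm is at least $\frac12A^{(h-1)/2}$, so the kernel MDP norm is exponential.
- The $A^h$ fixed action sequences have disjoint state-action laws at time $h-1$, so the coverability coefficient is at least $A^h$.

**Example B.2 (Arbitrary reversible dynamics).** Let $(r,P_0)$ satisfy Assumption 5.1 for $K_\circ$ with $c=\xi=0$. Under $P_1$, let each action apply an arbitrary permutation of the states. Then $\|P_1v\|_2=\sqrt A\,\|v\|_2$. The mixture $(1-p)P_0+pP_1$ therefore satisfies the assumption with constant $G+\sqrt2$ and slope $p\sqrt A$. For two actions, Theorem 5.2 gives polynomial time for every fixed $p<1/\sqrt2$.
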